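# OPTIMAL DEADLINES FOR PRICE NEGOTIATION BETWEEN MOVING DYNAMICAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much time a network of dynamical systems needs to negotiate a common terminal output when every agent acts on each price it is quoted. Dynamics and costs are private, and they are only required to yield strongly convex and smooth dual functions with condition number $\kappa$. The network may switch and has mixing time $\tau$. For $\kappa\ge4$ and $\delta\le\kappa^{-6}$, the shortest horizon within which a deterministic price protocol reduces the negotiation residual by a factor $\delta$ is of order $(\kappa+\tau\sqrt\kappa)\ln(1/\delta)$, in the worst case over agents, output dimensions, and networks. For unconstrained linear-quadratic agents it is of order $\tau\sqrt\kappa\ln(1/\delta)$. The additional term is caused by the motion. It already appears for two constrained linear-quadratic agents with scalar outputs, who could negotiate offline in $O(\ln(\kappa/\delta))$ rounds. For two agents, the shrinking horizon algorithm of Zelazo, Bürger, and Allgöwer is shown to be exactly minimax optimal among deterministic protocols whose prices sum to zero. We also bound the optimality gap of the executed trajectories.

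**Key words.** distributed optimization, multiagent systems, shrinking horizon, dual decomposition, oracle complexity

**AMS subject classifications.** 93A16, 90C25, 90C60, 49M29

## 1. Introduction

Dual decomposition coordinates self-interested agents through prices. Each agent answers a price with the outcome it would choose, and the prices are revised until the answers are compatible. When the agents are physical systems with a deadline, each revision uses time that is also needed for control.

One option is to negotiate first and move afterwards, as in [1]. The negotiation is then a static problem whose complexity is known. Let $\kappa$ be the condition number of the local problems and $\chi$ the ratio of the extreme nonzero Laplacian eigenvalues. The optimal number of rounds for accuracy $\delta$ is of order $\sqrt{\kappa\chi}\ln(1/\delta)$ on fixed graphs [10] and $\chi\sqrt\kappa\ln(1/\delta)$ on switching graphs [4]. Acting on unfinished computations has been studied in model predictive control, with stability and suboptimality guarantees for particular schemes [2, 3, 11].

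Zelazo, Bürger, and Allgöwer [12] let the agents move during the negotiation. In their *shrinking horizon preference agreement* (SHPA) algorithm, each dual iteration is also one step of the physical system. For scalar single integrators with quadratic costs on a tree, they obtain a sufficient horizon whose worst-case order is $\kappa\chi\ln(1/\delta)$. They examine the optimality gap by simulation and name general dynamics and switching graphs as open directions.

This paper asks for the shortest deadline that any price protocol can meet in that setting. The static theory does not answer this, because every applied input changes the dual function and displaces its minimizer.

The answer is Theorem 2.4. If the dual functions have condition number $\kappa\ge4$ and the network can halve a disagreement in $\tau$ rounds, the optimal worst-case horizon for deterministic protocols is of order
$$(\kappa+\tau\sqrt\kappa)\ln(1/\delta)$$
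for small $\delta$. Three results lead to this conclusion and delimit it.

* A new protocol meets this deadline for nonlinear and constrained agents with such dual functions, on fixed or switching graphs.
* The term $\kappa$ is unavoidable, even with scalar outputs and a central coordinator. Randomized protocols still need order $\kappa/\ln\kappa$ steps.
* For unconstrained linear-quadratic agents the term $\kappa$ can be removed.

The lower bound for the term $\tau\sqrt\kappa$ adapts the static constructions of [4, 10] and, like them, needs a large output dimension.

Several static results are close to ours. Nesterov's method retains its rate on a decreasing sequence of convex functions with a common minimizer [6]. Our dual functions also decrease, but their minimizers move, and we show that this rules out acceleration in general. The gradient method is known to be optimal among linear time-invariant methods for sector-bounded gradients [5]. Our exact bound covers arbitrary deterministic price rules, and its hard instances are convex optimal control problems. A split into $\kappa$ local steps and $\sqrt\kappa$ communication phases appears in the randomized ProxSkip method [7] for a fixed objective. Our protocol is deterministic and needs no fixed objective.

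Section 2 gives the model and the main theorem. Section 3 presents the algorithms, and section 4 the lower bounds and the optimality gap. Examples and open questions follow in sections 5 and 6.

**Notation.** Norms are Euclidean, and a prime on a vector denotes its transpose. For $v=(v_1,\dots,v_n)\in(\mathbb R^d)^n$, the vector $\bar v$ has all $n$ blocks equal to $\frac1n\sum_iv_i$, and $v_\perp=v-\bar v$. We call $v$ *balanced* if $\bar v=0$. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $h^*$ is the convex conjugate of $h$. We use the standard fact that a closed convex function is $L$-smooth exactly when its conjugate is $1/L$-strongly convex.

## 2. The agreement problem with a deadline

Agent $i\in\{1,\dots,n\}$ has a given initial state and dynamics
$$x_i(t+1)=F_{i,t}(x_i(t),u_i(t)),\qquad u_i(t)\in U_{i,t}(x_i(t)),\qquad t=0,\dots,T-1.$$
Its cost $J_i$ is a sum of stage costs and a terminal cost. Its terminal output $y_i\in\mathbb R^d$ is a function of $x_i(T)$. The centralized optimal control problem (OCP) is
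$$J^\star=\min\sum_iJ_i\quad\text{s.t.}\quad y_1=\dots=y_n.\tag{2.1}$$

### 2.1. Shrinking horizon dual functions

At time $t$ the earlier inputs can no longer be changed. The dual function of agent $i$ is therefore
$$f_{i,t}(\gamma_i)=\max\{\langle\gamma_i,y_i\rangle-J_i:\ u_i(0),\dots,u_i(t-1)\text{ are those already applied}\}.\tag{2.2}$$
The price $\gamma_i$ has the opposite sign to the multiplier in [12]. We write $f_t(\gamma)=\sum_if_{i,t}(\gamma_i)$.

**Assumption 2.1.** There are constants $0<m<L$ such that, for every $i$, every $t\le T-1$, and every admissible past, the maximum in (2.2) is attained and $f_{i,t}$ is $m$-strongly convex and $L$-smooth. We set $\kappa=L/m$.

Thus the planned output responds to the price with a gain between $m$ and $L$, up to and including the last step. Two classes of agents play a special role.

An agent is *linear-quadratic* (LQ) if its dynamics and output are affine, its cost is a strictly convex quadratic in the inputs, and it has no constraints. Its dual functions are quadratic. The agents of [12] are of this type.

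For the second class, take affine dynamics with inputs restricted to a compact polyhedron. Let $p\in\mathbb R^d$ and $J^\circ\in\mathbb R$ be affine in these inputs. Add a free input $y-p$ at the last step, and let
$$J=J^\circ+\frac{\|p\|^2}{2\ell}+\frac{\|y-p\|^2}{2m},\qquad\ell=L-m.\tag{2.3}$$
We call this a *constrained LQ* agent. At the price $\gamma$ it chooses $y=p+m\gamma$. Its dual function is $m\|\gamma\|^2/2$ plus the conjugate of a $1/\ell$-strongly convex function, so it satisfies Assumption 2.1.

### 2.2. Price protocols

A *price protocol* starts from $\gamma(0)=0$. At time $t$, agent $i$ solves (2.2) at the price $\gamma_i(t)$, applies the first input of its plan, and announces the planned output $y_i(t)$. One round of messages is then exchanged over the current graph.

Each node computes its messages and its next price from its past announcements and received messages. The rule is arbitrary and may depend on $m$, $L$, $T$, $d$, and the network. It has no other access to the dynamics or costs. A *centralized* protocol sees all announcements at once. The SHPA algorithm is a price protocol.

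The output reached at the deadline is $y(T-1)$. We measure progress by the *residual*
$$R(t)=\left(\|y_\perp(t)\|^2+mL\|\bar\gamma(t)\|^2\right)^{1/2}.$$
It vanishes exactly when the plans agree and the prices are balanced, and the plans then solve the remaining OCP. For balanced prices it is the predicted disagreement. In particular, $R(0)$ is the disagreement between the agents' preferred outputs.

**Lemma 2.2** (principle of optimality). *We have $f_{t+1}\le f_t$, with equality at $\gamma(t)$, and*
$$y(t)=\nabla f_t(\gamma(t))=\nabla f_{t+1}(\gamma(t)).$$
*For $t\le T-2$, the increments $\Delta\gamma=\gamma(t+1)-\gamma(t)$ and $\Delta y=y(t+1)-y(t)$ satisfy*
$$\langle\Delta y,\Delta\gamma\rangle\ge m\|\Delta\gamma\|^2,\qquad\|\Delta y\|^2\le L\langle\Delta y,\Delta\gamma\rangle.\tag{2.4}$$

*Proof.* Fixing $u(t)$ shrinks the feasible set but retains the plan chosen at time $t$. That plan is a maximizer at $\gamma(t)$ in both problems, so its output is the gradient of both functions. Hence $\Delta y$ is a difference of gradients of the single function $f_{t+1}$. Strong monotonicity and cocoercivity give (2.4). □

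**Definition 2.3.** A network has *mixing time* $\tau\in\{1,2,\dots\}$ if, in any $\tau$ consecutive rounds, the nodes can turn a vector $v$ held at the start into a vector $M(v)$ with
$$\overline{M(v)}=\bar v,\qquad\|M(v)_\perp\|\le\tfrac12\|v_\perp\|.$$
The map $M$ may change from one window to the next.

A fixed connected graph of diameter $D$ has mixing time $2D$, by summing along a shortest-path tree. Chebyshev gossip gives $\tau=O(\sqrt\chi)$ [10]. For switching connected graphs whose nonzero Laplacian eigenvalues lie in a common interval $[\lambda,\chi\lambda]$, ordinary gossip gives $\tau=\lceil\chi\rceil$.

Let $T^\star(\kappa,\tau,\delta)$ be the smallest horizon $T$ with the following property: for every $n$, every $d$, and every network with mixing time $\tau$, some deterministic price protocol guarantees $R(T-1)\le\delta R(0)$ for all agents satisfying Assumption 2.1. Define $T^\star_{\rm LQ}$ in the same way, allowing only LQ agents.

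**Theorem 2.4.** *For $\kappa\ge4$, $\tau\ge1$, and $0<\delta\le\kappa^{-6}$,*
$$T^\star=\Theta\Big((\kappa+\tau\sqrt\kappa)\ln\frac1\delta\Big),\qquad T^\star_{\rm LQ}=\Theta\Big(\tau\sqrt\kappa\,\ln\frac1\delta\Big),$$
*with absolute implied constants.*

The proof is completed in section 4.

## 3. Optimal shrinking horizon algorithms

Mixing after every gradient step would take order $\kappa\tau$ rounds to halve the residual. Algorithm 1 lets the local and global adjustments run at the same time. Each node steers its announcement toward a local target $c_i$. The targets carry a momentum $s_i$, and $b_i$ tracks the network average of $c+s$ by dynamic average consensus [13]. Prices may be unbalanced during the transient.

**Algorithm 1.** Negotiation with local targets.

*Data:* $\varepsilon=1/(120(\tau+\sqrt\kappa))$, $\gamma(0)=s(0)=0$, and $c(0)=b(0)=y(0)$.

At each time $t$ the agents solve (2.2), move, and announce $y(t)$. With $r=y-c$ and $v=r-c+b$, the nodes set
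$$\begin{aligned}
\gamma(t+1)&=\gamma(t)-\varepsilon\,r(t)/\sqrt{mL},\\
c(t+1)&=c(t)+\varepsilon v(t),\\
s(t+1)&=(1-\varepsilon)s(t)+\varepsilon v(t),\\
b(t+1)&=b(t)+\varepsilon\,(2v(t)-s(t)).
\end{aligned}$$
If $\tau$ divides $t+1$, they also add $M(b(t+1-\tau))-b(t+1-\tau)$ to $b(t+1)$.

Only the evaluation of $M$ uses the network.

**Theorem 3.1.** *Under Assumption 2.1, on any network with mixing time $\tau$, Algorithm 1 satisfies*
$$R(t)\le3\exp\Big(-\frac{t}{2400(\kappa+\tau\sqrt\kappa)}\Big)R(0),\qquad0\le t\le T-1.$$

The proof is in Appendix A. It is a passivity argument that uses only (2.4) and never refers to the moving optimal price. We have not optimized the constants.

For LQ agents, Lemma 2.2 also implies that the Hessians of $f_t$ decrease. This permits a momentum of Nesterov type [9] in the prices themselves, although the relevant matrices need not commute.

**Algorithm 2.** Negotiation with price momentum.

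Divide time into cycles of $5\tau$ steps. During cycle $k$ the price is held at $\gamma^k$ while the agents keep moving. By (2.4), the announcement has a constant value $y^k$ during the cycle.

*Data:* $\beta=1-1/(4\sqrt\kappa)$, $\gamma^{-1}=\gamma^0=0$, $b^{-1}=y^{-1}=y^0$, and $\hat e^{-1}=0$.

In cycle $k$ the nodes mix five times and set
$$b^k=M^5(b^{k-1}+y^k-y^{k-1}),\qquad\hat e^k=y^k-b^k,$$
$$\gamma^{k+1}=\gamma^k+\beta(\gamma^k-\gamma^{k-1})-\frac{2\hat e^k-\hat e^{k-1}}{4L}.$$

**Theorem 3.2.** *For LQ agents satisfying Assumption 2.1, on any network with mixing time $\tau$, Algorithm 2 keeps the prices balanced and satisfies*
$$R(t)\le4\exp\Big(-\frac{t}{160\,\tau\sqrt\kappa}\Big)R(0),\qquad0\le t\le T-1.$$

The proof is in Appendix B.

## 4. Performance limits and optimality gap

### 4.1. The cost of moving

We first construct scalar response curves whose zero retreats from the current price. We then show that a single, fixed optimal control problem generates the same announcements.

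**Lemma 4.1.** *Let $0<a<A$ and $q=(A-a)/(A+a)$. Let real numbers $\gamma_0=0,\gamma_1,\dots$ be revealed one at a time. One can choose continuous piecewise linear functions $z_t$ with slopes in $\{a,A\}$, each depending only on $\gamma_0,\dots,\gamma_t$, such that $z_0(0)=1$, $|z_t(\gamma_t)|\ge q^t$, and*
$$(z_{t+1}(\gamma)-z_t(\gamma))(\gamma-\gamma_t)\le0\quad\text{for all }\gamma.\tag{4.1}$$

*Proof.* We maintain the additional property that $z_t$ has slope $A$ on the whole interval where $|z_t|\le q^t$. Start with $z_0(\gamma)=1+A\gamma$. If $|z_t(\gamma_{t+1})|\ge q^{t+1}$, put $z_{t+1}=z_t$.

Otherwise we may assume $z_t(\gamma_t)\ge q^t$, since the other case follows by reversing the signs of $\gamma$ and $z$. Let $z_t(\gamma^\circ)=q^t$. Then
$$\gamma_{t+1}<\gamma^\circ\le\gamma_t,\qquad\gamma^\circ-\gamma_{t+1}<(q^t+q^{t+1})/A.$$
Let $\zeta$ be continuous with $\zeta(\gamma^\circ)=q^t$, with slope $a$ on $[\gamma_{t+1},\gamma^\circ]$ and slope $A$ to the left of $\gamma_{t+1}$. Put $z_{t+1}=\max(z_t,\zeta)$ to the left of $\gamma^\circ$, and $z_{t+1}=z_t$ elsewhere. This gives (4.1), and
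$$z_{t+1}(\gamma_{t+1})\ge\zeta(\gamma_{t+1})>q^t\big(1-(1+q)a/A\big)=q^{t+1}.$$

It remains to check the additional property. Suppose $|z_{t+1}(\gamma)|\le q^{t+1}$, so that $\gamma<\gamma_{t+1}$. If $z_t(\gamma)<-q^t$, the maximum must equal $\zeta(\gamma)$. If $z_t(\gamma)\ge-q^t$, then $z_t(\gamma)=q^t-A(\gamma^\circ-\gamma)\le\zeta(\gamma)$. Thus $z_{t+1}=\zeta$ on this interval, and its slope there is $A$. □

**Lemma 4.2.** *Let $m<L'<L$, and let $g_0\ge\dots\ge g_{T-1}$ be $m$-strongly convex and $L'$-smooth functions on $\mathbb R$. Suppose $g_{t+1}(\gamma_t)=g_t(\gamma_t)$ for $t\le T-2$. Then there is a constrained LQ agent with two states that, when quoted $\gamma_0,\dots,\gamma_{T-1}$, announces $g_t'(\gamma_t)$ at every time $t$, whichever optimal plans it selects.*

*Proof.* Put
$$h_t(\gamma)=g_t(\gamma)-\tfrac m2\gamma^2,\qquad\psi_t(p)=h_t^*(p)-\frac{p^2}{2\ell},\qquad p_t=h_t'(\gamma_t),\qquad c_t=\psi_t(p_t).$$
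The functions $\psi_t$ increase with $t$. They are strictly convex on their domains because $L'-m<\ell$. Since $h_t$ and $h_{t+1}$ are tangent at $\gamma_t$, we also have $c_t=\psi_{t+1}(p_t)$. Therefore
$$c_j\ge\psi_t(p_j)\quad\text{for }j\ge t-1,\tag{4.2}$$
and $p_j=p_{j+1}$ implies $c_j=c_{j+1}$.

The agent divides a unit budget among $T$ expiring options. It chooses $\lambda_j\ge0$ with $\sum_j\lambda_j=1$, and its cost is (2.3) with
$$p=\sum_j\lambda_jp_j,\qquad J^\circ=\sum_j\lambda_jc_j.$$
For $j\le T-2$, the share $\lambda_j$ is the input at time $j+1$, and it is constrained to be zero if $p_j=p_{j+1}$. The share $\lambda_{T-1}$ is the unused budget. The two states are the running sums of $\lambda_j$ and $\lambda_jp_j$, and the free input $y-p$ is added to the second at the last step.

Assume that all inputs before time $t$ were zero. Only options $j\ge t-1$ are then available. Take the optimal choice $y=p+m\gamma_t$. By (4.2), Jensen's inequality, and Fenchel's inequality,
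$$\gamma_ty-J\le\tfrac m2\gamma_t^2+\gamma_tp-h_t^*(p)\le g_t(\gamma_t).$$
Equality is attained by spending everything on the first option $j\ge t$ that is not constrained to zero.

Every optimal plan therefore has $p=p_t$. By strict convexity, it uses only options with $p_j=p_t$. Option $t-1$ either has $p_{t-1}\ne p_t$ or is constrained to zero, so $\lambda_{t-1}=0$ and the induction continues. The announcement is $p_t+m\gamma_t=g_t'(\gamma_t)$. □

**Theorem 4.3.** *Let $n\ge2$, $d=1$, and $T\ge1$. The suprema below range over constrained LQ agents with $R(0)>0$.*

(i) *Every deterministic price protocol, even a centralized one, has*
$$\sup\frac{R(T-1)}{R(0)}\ge\frac1{\sqrt2}\left(\frac{\kappa-1}{\kappa+1+2/(n-1)}\right)^{T-1}.$$

(ii) *For $n=2$, the minimum of this supremum over deterministic protocols with balanced prices is exactly*
$$\left(\frac{\kappa-1}{\kappa+1}\right)^{T-1}.$$
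*The SHPA update $\gamma(t+1)=\gamma(t)-\frac2{L+m}y_\perp(t)$ attains it, and guarantees the same ratio for all agents satisfying Assumption 2.1.*

*Proof.* (i) Give agents $2,\dots,n$ the cost (2.3) with $p=0$, so that $y_j=m\gamma_j$. Put $\nu=m/(n-1)$ and
$$z=y_1+\nu\gamma_1=\Big(y_1-\frac1{n-1}\sum_{j\ge2}y_j\Big)+\nu\sum_j\gamma_j.$$
The Cauchy–Schwarz inequality gives $|z|\le\sqrt{n/(n-1)}\,(\|y_\perp\|+m\|\bar\gamma\|)$. If $y_1(0)=1$, then $R(0)=\sqrt{(n-1)/n}$, and so
$$R(t)/R(0)\ge|z(t)|/\sqrt2.\tag{4.3}$$

Fix $L'\in(m,L)$ and apply Lemma 4.1 with $a=m+\nu$ and $A=L'+\nu$. Simulate the protocol, answering for agent 1 with $z_t(\gamma_1(t))-\nu\gamma_1(t)$. Choose primitives $g_t$ of $z_t(\gamma)-\nu\gamma$ such that $g_{t+1}$ and $g_t$ agree at $\gamma_1(t)$. By (4.1), $g_{t+1}\le g_t$.

Lemma 4.2 now supplies a fixed agent that gives these answers. Because the protocol is deterministic, its run on that agent is the simulated run. Hence $|z(T-1)|\ge q^{T-1}$. Apply (4.3) and let $L'\uparrow L$.

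(ii) Repeat the construction with $\nu=0$, and let agent 2 be a copy of agent 1 with its output negated. Balanced prices give $y_2=-y_1$, so $R(t)/R(0)=|y_1(t)|$. Letting $L'\uparrow L$ proves the lower bound.

For the upper bound, the gradient of $f_{t+1}-\frac{L+m}4\|\cdot\|^2$ is $\frac{L-m}2$-Lipschitz. By Lemma 2.2,
$$\big\|\Delta y-\tfrac{L+m}2\Delta\gamma\big\|\le\tfrac{L-m}2\|\Delta\gamma\|.$$
Substituting the SHPA update and projecting onto the balanced subspace gives $\|y_\perp(t+1)\|\le\frac{\kappa-1}{\kappa+1}\|y_\perp(t)\|$. □

A slightly weaker obstruction holds for randomized protocols.

**Proposition 4.4.** *Let $\kappa\ge4$, $n\ge2$, and $d=1$. For every randomized price protocol, even a centralized one, there are constrained LQ agents for which $R(T-1)\ge R(0)/3>0$ with probability at least $1-17T\ln\kappa/(\kappa-1)$.*

*Proof.* Keep agents $2,\dots,n$ as in Theorem 4.3(i). Let $a_0,\dots,a_{T-1}$ be independent exponential variables with rate $\varrho=8m\ln\kappa$.

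Agent 1 holds a unit mass on the positions $\pm1$. Initially all of it is at $+1$ and has label $0$. At time $t$ the agent may move any part of the mass with label $j$ to the opposite position. This costs $2(a_j+t/(8mT))$ per unit, and the moved part receives label $t+1$. In (2.3), let $J^\circ$ be the total moving cost and $p$ the mean final position. This is a constrained LQ agent.

Suppose that at time $t$ all the mass is at $\sigma\in\{\pm1\}$ with label $j$. Put $B=a_j+t/(8mT)$ and $\gamma=\gamma_1(t)$. Moving costs are positive and increase with time. An optimal plan therefore moves a fraction $\lambda$ immediately and nothing later, where $\lambda\in[0,1]$ maximizes
$$\gamma\sigma(1-2\lambda)-(1-2\lambda)^2/(2\ell)-2\lambda B.$$
Thus $\lambda=0$ if $B+\sigma\gamma\ge1/\ell$, and $\lambda=1$ if $B+\sigma\gamma\le-1/\ell$. Call the remaining case a *hit*.

Condition on the protocol's random seed and on a history of moves without a hit. This determines $j$, $\sigma$, and $\gamma$, and reveals only a lower bound on $a_j$. The conditional density of $a_j$ is then at most $\varrho$. The probability of any hit is consequently at most $2T\varrho/\ell=16T\ln\kappa/(\kappa-1)$. The probability that some $a_j$ exceeds $1/(8m)$ is at most $T/\kappa$.

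Outside these two events, $y_1(0)=1$ and $B\le1/(4m)$ throughout. We have $z=p+(m+\nu)\gamma$. If $\lambda=0$, then $\sigma z\ge1-2mB\ge1/2$. If $\lambda=1$, then $-\sigma z\ge1$. Now use (4.3), and fix the numbers $a_j$ by averaging. □

### 4.2. The cost of communicating

A network has *delay* $\Lambda\ge1$ if its nodes split into three sets $\mathcal V_1,\mathcal V_2,\mathcal V_3$ of equal size with the following property. An announcement made in one of $\mathcal V_1,\mathcal V_2$ at time $t$ cannot affect a price in the other before time $t+\Lambda$.

**Theorem 4.5.** *Let $\kappa\ge4$ and $d\ge(T+2)(nT+1)$. For every deterministic price protocol on a network with delay $\Lambda$, there are LQ agents satisfying Assumption 2.1 with*
$$R(T-1)\ge\kappa^{-2}\exp\Big(-\frac{3(T/\Lambda+2)}{\sqrt\kappa}\Big)R(0)>0.$$

The proof is in Appendix C. It combines the split quadratic of [4, 10] with a resisting oracle [8], so that no linear span assumption is needed.

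*Proof of Theorem 2.4.* The upper bounds follow from Theorems 3.1 and 3.2. Theorem 4.3(i) with $n=2$ gives
$$T^\star\ge\frac{\kappa-1}4\ln\frac1{\sqrt2\,\delta}.$$
For $\tau\ge3$, the path with $n=3\lfloor\tau/3\rfloor$ nodes has mixing time $\tau$, because partial sums cross it in $n-1$ rounds. Its outer thirds give the delay $\Lambda=n/3\ge\tau/5$. For $\tau\le2$, use a triangle with $\Lambda=1$.

Since $\delta\le\kappa^{-6}$, Theorem 4.5 shows that $R(T-1)\le\delta R(0)$ requires
$$T/\Lambda+2\ge\tfrac29\sqrt\kappa\ln(1/\delta).$$
The right-hand side exceeds $3$. Hence $T^\star\ge T^\star_{\rm LQ}\ge\frac2{135}\tau\sqrt\kappa\ln(1/\delta)$. Averaging the two lower bounds on $T^\star$ completes the proof. □

### 4.3. The optimality gap

Let $\gamma_t^\star$ minimize $f_t$ over balanced prices. The optimal plans at $\gamma_0^\star$ agree, so they solve (2.1) and $J^\star=-f_0(\gamma_0^\star)$. Following [12], we evaluate the executed trajectories in the Lagrangian at the optimal price:
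$$G=\sum_iJ_i-\langle\gamma_0^\star,y(T-1)\rangle-J^\star=(f_0-f_T)(\gamma_0^\star)\ge0.$$
Here $f_T$ is affine, because all inputs are fixed at time $T$. Let $\theta_t$ be constants such that
$$f_t(\gamma)-f_{t+1}(\gamma)\le\tfrac12\theta_t\|\gamma-\gamma(t)\|^2\quad\text{for all }\gamma.$$
They measure how much flexibility is lost at step $t$. By Lemma 2.2, $\theta_t=L$ is always valid.

**Proposition 4.6.** *Under Assumption 2.1, every price protocol satisfies*
$$\|\gamma(t)-\gamma_t^\star\|\le\frac{\sqrt2}{m}R(t),\qquad G\le\frac{3\kappa}{m^2}\sum_{t=0}^{T-1}\theta_tR(t)^2.$$

*Proof.* Put $u=\gamma(t)-\gamma_t^\star$ and $w=y(t)-\nabla f_t(\gamma_t^\star)$. Then $w_\perp=y_\perp(t)$ and $\bar u=\bar\gamma(t)$. The pair $(w,u)$ satisfies the inequalities in (2.4), so
$$\langle w,u\rangle\le\|y_\perp(t)\|\|u\|+\|w\|\|\bar\gamma(t)\|\le\sqrt{2\langle w,u\rangle/m}\;R(t).$$
This proves the first bound. By Lemma 2.2, the same bound holds for $\|\gamma(t)-\gamma_{t+1}^\star\|$ when $t\le T-2$. Therefore
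$$S:=f_0(\gamma_0^\star)-f_{T-1}(\gamma_{T-1}^\star)\le\sum_{t=0}^{T-2}(f_t-f_{t+1})(\gamma_{t+1}^\star)\le m^{-2}\sum_{t=0}^{T-2}\theta_tR(t)^2.$$
The number $S$ is the sum of the nonnegative terms $(f_0-f_{T-1})(\gamma_0^\star)$ and $f_{T-1}(\gamma_0^\star)-f_{T-1}(\gamma_{T-1}^\star)$. In particular, $\|\gamma_0^\star-\gamma_{T-1}^\star\|^2\le2S/m$. It follows that
$$G\le S+\tfrac L2\|\gamma_0^\star-\gamma(T-1)\|^2\le(1+2\kappa)S+2LR(T-1)^2/m^2.$$
Strong convexity forces $\theta_{T-1}\ge m$, which gives the claim. □

Both algorithms thus track the moving optimal multiplier exponentially fast. If $\theta_t$ decays geometrically in $T-t$, their optimality gap is exponentially small in the horizon.

## 5. Examples

*The agents of* [12]. For single integrators with weights $q_i,r_i$, equations (3.5) and (3.8) of [12] give $f_{i,t}''=P_i(T-t)/q_i$, where
$$P_i(0)=0,\qquad P_i(j+1)=\frac{q_i+r_iP_i(j)}{q_i+r_i+r_iP_i(j)}.$$
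Assumption 2.1 holds with $m=\min_i(q_i+r_i)^{-1}$ and $L=\max_iq_i^{-1}$. On a path, Algorithm 2 reduces the sufficient horizon from order $n^2\kappa\ln(1/\delta)$ to order $n\sqrt\kappa\ln(1/\delta)$.

The recursion has derivative at most $\sigma=\max_i(r_i/(q_i+r_i))^2$, so we may take $\theta_t=L\sigma^{T-1-t}$. For Algorithm 2, Proposition 4.6 gives
$$G\le\frac{48\kappa^2}{m}\,T\,\max\big\{\sigma,e^{-1/(80\tau\sqrt\kappa)}\big\}^{T-1}R(0)^2.$$

*Two agents with scalar outputs.* If the agents remain idle, their disagreement at the prices $(\mu,-\mu)$ is a fixed increasing function of $\mu$, with slopes in $[2m,2L]$. Bisection reduces it by the factor $\delta$ in $\lceil\log_2(\kappa/\delta)\rceil$ further queries. If they move, Theorem 4.3(ii) shows that about $\frac\kappa2\ln(1/\delta)$ steps are necessary and sufficient for deterministic balanced protocols. The dependence on $\kappa$ is exponentially worse.

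*Switching graphs.* Consider stars whose center cycles through $\mathcal V_3$, as in [4]. Information crosses between $\mathcal V_1$ and $\mathcal V_2$ only when an informed node becomes the center again. The delay is therefore $n/3$, while $\chi=n$. Under the conditions of Theorem 2.4, the optimal horizon on this network is of order $(\kappa+\chi\sqrt\kappa)\ln(1/\delta)$. On paths it is of order $(\kappa+\sqrt{\kappa\chi})\ln(1/\delta)$.

## 6. Concluding remarks

For agents with strongly convex and smooth dual functions, moving during a price negotiation adds a term of order $\kappa\ln(1/\delta)$ to the optimal deterministic deadline. This term dominates on fast networks. It affects only the constant when $\tau\ge\sqrt\kappa$, and it is absent for unconstrained LQ agents.

The lower bounds concern protocols that learn about the agents only through linear prices on which the agents act. They do not cover hypothetical queries or the exchange of models. Two questions are left open: whether the logarithm in Proposition 4.4 can be removed, and how the optimal deadline depends on $\tau$ when the output dimension is fixed.

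## Appendix A. Proof of Theorem 3.1

Write $k=\sqrt\kappa$, so that $\varepsilon k\le1/120$ and $\varepsilon\tau\le1/120$. A superscript $+$ denotes the value at time $t+1$, and $\Delta$ denotes the increment.

*Step 1: basic identities.* Apart from mixing, $b$ has the same increments as $c+s$. Hence $\bar b=\bar c+\bar s$, and
$$\bar v=\bar r+\bar s,\qquad\bar s^+=\bar s+\varepsilon\bar r,\qquad\bar s=-\sqrt{mL}\,\bar\gamma.$$
Put $g=y-y^+$ and $Q=\langle g,r\rangle$. Then $r^+=r-g-\varepsilon v$, and (2.4) gives
$$Q\ge(\varepsilon/k)\|r\|^2,\qquad\|g\|^2\le\varepsilon kQ.$$

*Step 2: a storage function.* Define
$$E_1=\|r\|^2+\|c_\perp\|^2+\|\bar s\|^2,\qquad E=E_1+\frac{\langle\bar r,\bar s\rangle}{2k}.$$
Then $E(0)=R(0)^2$ and $R^2\le2E_1\le\frac83E$. We have
$$\Delta\|r\|^2\le-2Q-2\varepsilon\langle r,v\rangle+2\|g\|^2+2\varepsilon^2\|v\|^2.$$
Add the increments of $\|c_\perp\|^2$ and $\|\bar s\|^2$. The terms $\pm2\varepsilon\langle\bar r,\bar s\rangle$ cancel. Using $(r-c)_\perp=v_\perp-b_\perp$, we obtain
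$$\Delta E_1\le-2(1-\varepsilon k)Q-\varepsilon(1-3\varepsilon)\|v_\perp\|^2+\varepsilon\|b_\perp\|^2-\varepsilon(2-5\varepsilon)\|\bar r\|^2+4\varepsilon^2\|\bar s\|^2.$$
For the cross term, Young's inequality gives
$$\begin{aligned}
\Delta\langle\bar r,\bar s\rangle&=-\varepsilon\|\bar s\|^2-\varepsilon(1+\varepsilon)\langle\bar r,\bar s\rangle+\varepsilon(1-\varepsilon)\|\bar r\|^2-\langle\bar g,\bar s+\varepsilon\bar r\rangle\\
&\le-\tfrac\varepsilon2\|\bar s\|^2+3\varepsilon\|\bar r\|^2+(1+\varepsilon)kQ.
\end{aligned}$$
Combining the two estimates yields
$$\Delta E\le-\frac\varepsilon k\|r\|^2-\frac\varepsilon{8k}\|\bar s\|^2-\frac{7\varepsilon}8\|v_\perp\|^2+\varepsilon\|b_\perp\|^2.$$
Since $c_\perp=(r-v+b)_\perp$, we also have
$$E\le\tfrac{17}4\|r\|^2+\tfrac54\|\bar s\|^2+3\|v_\perp\|^2+3\|b_\perp\|^2.$$
With $\rho^2=1-\varepsilon/(10k)$, it follows that
$$E^+\le\rho^2E-\tfrac\varepsilon2\|v_\perp\|^2+2\varepsilon\|b_\perp\|^2.\tag{A.1}$$

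*Step 3: the tracking error.* Let $\iota(j)=\varepsilon(2v(j-1)-s(j-1))$ for $j\ge1$, and let $\iota(0)=0$. At multiples of $\tau$,
$$b((N+1)\tau)=M(b(N\tau))+\sum_{N\tau<j\le(N+1)\tau}\iota(j).$$
Iterate the resulting bound on $\|b_\perp\|$. By time $t$, the contribution of $\iota(j)$ has been halved at least $\lfloor t/\tau\rfloor-\lceil j/\tau\rceil\ge(t-j)/\tau-2$ times. Therefore
$$\|b_\perp(t)\|\le4\cdot2^{-t/\tau}R(0)+4\sum_{j=1}^t2^{-(t-j)/\tau}\|\iota_\perp(j)\|.\tag{A.2}$$

Fix $t\le T-1$ and set $\|w\|_\rho^2=\sum_{j<t}\rho^{-2j}\|w(j)\|^2$. In this norm, a causal convolution with kernel $(h_j)$ has gain at most $\sum_j|h_j|\rho^{-j}$. Because $\rho\ge1-\varepsilon/10$, the filter from $v$ to $s$ has gain at most $\varepsilon/(\rho-1+\varepsilon)\le10/9$. Hence $\|\iota_\perp\|_\rho\le4\varepsilon\|v_\perp\|_\rho$.

Next, $2^{-1/\tau}\le1-1/(2\tau)$ and $\rho\ge1-1/(10\tau)$, so $\sum_{j\ge0}(2^{-1/\tau}/\rho)^j\le5\tau/2$. Now (A.2) gives
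$$\|b_\perp\|_\rho\le\sqrt{40\tau}\,R(0)+40\varepsilon\tau\|v_\perp\|_\rho,$$
and therefore
$$\|b_\perp\|_\rho^2\le80\tau R(0)^2+\tfrac29\|v_\perp\|_\rho^2.$$

*Step 4: conclusion.* Summing (A.1) with the weights $\rho^{-2(j+1)}$ gives
$$\rho^{-2t}E(t)\le R(0)^2+\frac\varepsilon{\rho^2}\Big(2\|b_\perp\|_\rho^2-\tfrac12\|v_\perp\|_\rho^2\Big)\le\Big(1+\frac{160\varepsilon\tau}{\rho^2}\Big)R(0)^2\le3R(0)^2.$$
Thus $R(t)^2\le8\rho^{2t}R(0)^2$. Finally, $\rho\le e^{-\varepsilon/(20k)}$, and $20k/\varepsilon=2400(\kappa+\tau\sqrt\kappa)$. □

## Appendix B. Proof of Theorem 3.2

Mixing preserves averages, so $\bar b^k=\bar y^k$. Hence $\hat e^k$ and $\gamma^k$ are balanced. Put $\alpha=1/4$, $\theta=1-\beta\le1/4$, and
$$e_k=y^k_\perp,\quad w_k=e_k-e_{k-1},\quad v_k=L(\gamma^k-\gamma^{k-1}),\quad\nu_k=b^k_\perp,\quad\zeta_k=2\nu_k-\nu_{k-1}.$$
Let $A_k$ be the compression of $\nabla^2f_{5\tau k}/L$ to the balanced subspace. Lemma 2.2 gives $I/\kappa\preceq A_{k+1}\preceq A_k\preceq I$, and the algorithm satisfies
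$$w_k=A_kv_k,\qquad v_{k+1}=\beta v_k-\alpha(e_k+w_k-\zeta_k),\qquad\|\nu_k\|\le\tfrac1{32}(\|\nu_{k-1}\|+\|w_k\|).$$

Set $K_k=\langle v_k,w_k\rangle$. If $B,C\succeq0$ and $B+C\preceq I$, then the matrix $[B^{1/2}\ C^{1/2}]$ is a contraction, so
$$\|Bu+C\tilde u\|^2\le\langle u,Bu\rangle+\langle\tilde u,C\tilde u\rangle.$$
Apply this with $B=A_k-A_{k+1}$, $C=A_{k+1}$, $u=v_k$, and $\tilde u=v_k-v_{k+1}$. It gives
$$2\langle v_k,w_{k+1}\rangle\le K_k+K_{k+1}-\|w_{k+1}-w_k\|^2.\tag{B.1}$$

Take the inner product of the recursion for $v_{k+1}$ with $2w_{k+1}$. Use (B.1) together with
$$-2\langle e_k+w_k,w_{k+1}\rangle=\|e_k\|^2-\|e_{k+1}\|^2+\|w_{k+1}-w_k\|^2-\|w_k\|^2,$$
$$2\langle\zeta_k,w_{k+1}\rangle\le\|w_{k+1}-w_k\|^2+\tfrac12\|w_k\|^2+3\|\zeta_k\|^2.$$
Since $\beta\ge2\alpha$, the result is
$$(1+\theta)K_{k+1}+\alpha\|e_{k+1}\|^2\le\beta K_k+\alpha\|e_k\|^2-\tfrac\alpha2\|w_k\|^2+3\alpha\|\zeta_k\|^2.\tag{B.2}$$
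For $X_k=\langle e_k,v_k\rangle$, the same recursion gives
$$X_{k+1}-K_{k+1}=\langle e_k,v_{k+1}\rangle\le\beta X_k-\tfrac\alpha2\|e_k\|^2+\alpha\|w_k\|^2+\alpha\|\zeta_k\|^2.\tag{B.3}$$

Let $W_k=K_k+\alpha\|e_k\|^2+\theta X_k$. From $\|v_k\|^2\le\kappa K_k$ we get $\theta|X_k|\le\frac14(K_k+\alpha\|e_k\|^2)$. In particular, $W_k\ge\frac34\alpha\|e_k\|^2$. Adding $\theta$ times (B.3) to (B.2) gives
$$W_{k+1}\le(1-\tfrac\theta4)W_k-\tfrac\theta4\big[3K_k+\alpha\|e_k\|^2+3\theta X_k\big]-\tfrac\alpha4\|w_k\|^2+4\alpha\|\zeta_k\|^2,$$
and the square bracket is nonnegative.

Finally, let $Z_k=W_k+9\alpha\|\nu_{k-1}\|^2$. The bounds
$$\|\zeta_k\|^2\le8\|\nu_k\|^2+2\|\nu_{k-1}\|^2,\qquad41\|\nu_k\|^2\le\tfrac14(\|\nu_{k-1}\|^2+\|w_k\|^2)$$
imply $Z_{k+1}\le(1-\theta/4)Z_k$. Since $Z_0=10\alpha\|e_0\|^2$,
$$\|e_k\|^2\le\tfrac{40}3\,e^{-k/(16\sqrt\kappa)}\|e_0\|^2.$$
Taking $k=\lfloor t/(5\tau)\rfloor$ proves the theorem. □

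## Appendix C. Proof of Theorem 4.5

We use single integrators in $\mathbb R^d$ with $y_i=x_i(T)$ and
$$J_i=\sum_{t<T-1}\|u_i(t)\|^2+\tfrac12\langle y_i-\xi_i,H_i^{-1}(y_i-\xi_i)\rangle.$$
At every time such an agent announces $\xi_i+H_i\gamma_i$.

Let $K=\lceil T/\Lambda\rceil+1$. Orthonormal vectors $e_0,\dots,e_K$ will be chosen below. Put $\xi_i=e_0$ on $\mathcal V_3$ and $\xi_i=0$ elsewhere. The *link* $e_{k-1}-e_k$ is owned by the set $\mathcal O_k$, which is $\mathcal V_1$ for odd $k$ and $\mathcal V_2$ for even $k$.

In *instance $k$*, let $P_i$ be the orthogonal projection onto the span of those links $1,\dots,k$ that node $i$ owns, and let $H_i=LI-(L-m)P_i$. Every instance satisfies Assumption 2.1. *Run $k$* is the run of the protocol on instance $k$.

*Hiding the last direction.* Choose any unit vector $e_0$. Choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all prices in runs $0,\dots,k-1$. The assumption on $d$ permits this.

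We claim that runs $k$ and $k-1$ coincide before time $(k-1)\Lambda$, and that their prices in $\mathcal O_{k+1}$ coincide before time $k\Lambda$.

The first assertion is empty for $k=1$. For $k\ge2$, the claim for $k-1$ shows that the prices in $\mathcal O_k$ before time $(k-1)\Lambda$ are the same in runs $k-1$ and $k-2$. They are therefore orthogonal to both $e_{k-1}$ and $e_k$, so adding link $k$ changes no announcement before that time. Any later difference originates in $\mathcal O_k$ and needs $\Lambda$ further steps to reach $\mathcal O_{k+1}$. This proves the claim.

Since $(K-1)\Lambda\ge T$, runs $K$ and $K-1$ coincide entirely. All announcements in run $K$ are thus orthogonal to $e_K$.

*Bounding the residual.* In instance $K$,
$$S:=\sum_iH_i^{-1}=\frac nL\Big(I+\frac{\kappa-1}6\sum_{k=1}^K(e_{k-1}-e_k)(e_{k-1}-e_k)'\Big).$$
Let $\vartheta>0$ satisfy $\cosh\vartheta=1+3/(\kappa-1)$, so that $\vartheta\le3/\sqrt\kappa$. Define
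$$\varphi=\sum_{k=0}^K\frac{\cosh((k+\frac12)\vartheta)}{\cosh(\vartheta/2)}\,e_k.$$
The three-term recurrence for $\cosh$ shows that $S\varphi$ is a multiple of $e_K$. Moreover,
$$\|\varphi\|^2\le\sum_{k=0}^Ke^{6k/\sqrt\kappa}\le(1+\sqrt\kappa/6)\,e^{6K/\sqrt\kappa}\le\tfrac14\kappa^2e^{6K/\sqrt\kappa}.$$

At time $T-1$, take the inner product of $\sum_i\gamma_i=\sum_iH_i^{-1}(y_i-\xi_i)$ with $\varphi$. The average announcement is orthogonal to $S\varphi$ and drops out. This leaves
$$\frac n{3L}=\sum_i\langle H_i^{-1}\varphi,(y_\perp)_i\rangle-\Big\langle\varphi,\sum_i\gamma_i\Big\rangle\le\frac{\sqrt{2n}}m\|\varphi\|\,R(T-1).$$
Since $R(0)=\sqrt{2n}/3$, we obtain
$$\frac{R(T-1)}{R(0)}\ge\frac1{2\kappa\|\varphi\|}\ge\kappa^{-2}e^{-3K/\sqrt\kappa}.$$
The theorem follows from $K\le T/\Lambda+2$. □

## References

[1] B. Johansson, A. Speranzon, M. Johansson, and K. H. Johansson, *On decentralized negotiation of optimal consensus*, Automatica, 44 (2008), pp. 1175–1179.

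[2] A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, *On the finite-time behavior of suboptimal linear model predictive control*, arXiv:2305.10085, 2023.

[3] T. Keviczky and K. H. Johansson, *A study on distributed model predictive consensus*, arXiv:0802.4450, 2008.

[4] D. Kovalev, E. Gasanov, P. Richtárik, and A. Gasnikov, *Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks*, arXiv:2106.04469, 2021.

[5] L. Lessard and P. Seiler, *Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate*, in Proceedings of the American Control Conference, 2020.

[6] D. Metelev, A. Rogozin, D. Kovalev, and A. Gasnikov, *Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?*, arXiv:2301.11817, 2023.

[7] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, *ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!*, in Proceedings of the 39th International Conference on Machine Learning, 2022.

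[8] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, *Optimal algorithms for smooth and strongly convex distributed optimization in networks*, in Proceedings of the 34th International Conference on Machine Learning, 2017, pp. 3027–3036.

[11] S. van Leeuwen and I. Kolmanovsky, *Suboptimal shrinking horizon MPC with a lower Hessian condition number from adjustable terminal cost*, arXiv:2512.03410, 2025.

[12] D. Zelazo, M. Bürger, and F. Allgöwer, *A finite-time dual method for negotiation between dynamical systems*, SIAM J. Control Optim., 51 (2013), pp. 172–194.

[13] M. Zhu and S. Martínez, *Discrete-time dynamic average consensus*, Automatica, 46 (2010), pp. 322–329.
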